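# Sharp distortion thresholds for graphical quasi-equilibrium problems in CAT(0) and $\ell_p$ spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how far convexity can be relaxed in the existence theory for quasi-equilibrium problems whose constraint map comes from a reflexive acyclic graph with the (OSC) property. Nonconvexity is measured by the distortion, the supremal ratio of intrinsic to ambient distance. Suppose that one constraint set is bounded and that the constraint sets of its points have distortion at most $L$. We prove that a solution exists, for every bifunction that is nonnegative on the diagonal, if $L<\pi/(2\sqrt2)$ in a complete CAT(0) space, or if $L<\pi_p/2^{1+1/p}$ in $\ell_p$ with $1<p<\infty$. Here $\pi_p$ is half the length of the unit circle of the $\ell_p$ plane. Both constants are optimal: at the threshold we construct problems in $\ell_2$ and $\ell_p$ with a linear objective and no solution. For a suitable equivalent norm on $\ell_2$, existence already fails at distortion $1$. The existence proofs rest on an ordering principle that does not require chains to have lower bounds, and on sharp Cantor intersection theorems for nonconvex sets.

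2010 *Mathematics Subject Classification.* 49J27, 46B20, 53C23, 06A06.

*Key words and phrases.* Graphical structure, Quasi-equilibrium problem, Distortion, Cantor intersection theorem, CAT(0) space.

## 1. INTRODUCTION

Ekeland's variational principle [8] can be read as the existence of a minimal element for an order on a complete metric space. Alfuraidan and Khamsi [1] gave a version of it on graphs. Chaipunya, Chuensupantharat and Sanguansuttigul [5] then interpreted the set $K(x)$ of predecessors of a vertex $x$ as a moving constraint and applied the principle to quasi-equilibrium problems (QEPs). Their Corollary 4.4 asserts solvability in reflexive Banach spaces and complete CAT(0) spaces, with a hypothesis of convexity on the sets $K(x)$ in place of any compactness hypothesis. We ask how much of this convexity is needed.

A natural measure of nonconvexity is Gromov's distortion [9]. Convex sets have distortion $1$, and the notion makes sense in every metric space. Put
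$$\lambda_p:=\frac{\pi_p}{2^{1+1/p}}\qquad(1\le p<\infty),$$
where $2\pi_p$ is the $\ell_p$-length of the unit circle of $\ell_p^2$. In particular $\lambda_2=\pi/(2\sqrt2)\approx1.11$.

In this paper, we consider reflexive acyclic graphs with the (OSC) property of [5], for which some $K(u)$ is bounded and every $K(x)$ with $x\in K(u)$ has distortion at most $L$. We prove the following.

- If $L<\lambda_2$ in a complete CAT(0) space, or $L<\lambda_p$ in $\ell_p$ with $1<p<\infty$, then some vertex satisfies $K(z)=\{z\}$. This vertex solves the QEP for every bifunction that is nonnegative on the diagonal. The same holds in a reflexive Banach space if these sets $K(x)$ are convex (Theorem 4.1).
- For $L=\lambda_p$, there is such a graph on $\ell_p$ and a linear objective for which the QEP has no solution (Theorem 4.4).
- There is an equivalent norm on $\ell_2$, within a factor $4$ of the usual one, for which the same failure occurs with $L=1$ (Theorem 4.5).

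There are two obstacles to the existence result. The first is order-theoretic. The principles of Brézis and Browder [2] and of Dancs, Hegedűs and Medvegyev [6], and their refinements by Hamel and Zălinescu [10], work with hypotheses that give lower bounds to descending sequences. In our setting such bounds can fail to exist, even for convex values (Example 4.2). Sterna-Karwat [17] obtained minimal points of compact sets for a large class of non-closed cones, but our orders need not come from a cone. We show that, in any metric space, the problem reduces to the intersection of one decreasing sequence of closed sets with the same distortion bound.

The second obstacle is that these closed sets need not be weakly closed. Cantor-type theorems are known when the measure of nonconvexity of Eisenfeld and Lakshmikantham [7] tends to zero along the sequence; see Marrero [13]. Caprace and Lytchak [4, Section 5] treat nested convex sets in CAT(1) spaces. We allow a fixed amount of nonconvexity and find its best value. The constant $\pi/(2\sqrt2)$ is familiar from Gromov's theorem that compact subsets of $\mathbb R^n$ with smaller distortion are contractible [9, Chapter 1 and Appendix A]. Our CAT(0) argument shares with that theorem the comparison of a quarter circle with its chord. A related angular estimate appears in Ma's sharp fixed point theorem for uniformly Lipschitzian maps [12]. To our knowledge, the intersection theorems below and the thresholds for QEPs are new.

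## 2. PRELIMINARIES

We begin with the graphical notions of [5]. Let $G=(V(G),E(G))$ be a directed graph whose vertex set carries a metric $d$, and let $K(x):=\{y\mid (y,x)\in E(G)\}$. The graph is *reflexive* if $x\in K(x)$ for all $x$, and *acyclic* if it has no directed cycles other than loops. A sequence $(x_n)$ is *descending* if $x_{n+1}\in K(x_n)$ for all $n$. The *(OSC) property* asks that every convergent descending sequence, with limit $x$, satisfy

(OSC1) $x\in K(x_m)$ for all $m$;

(OSC2) $\bigcap_mK(x_m)\subseteq K(x)$.

A reflexive graph with (OSC1) is transitive. Indeed, if $y\in K(x)$ and $z\in K(y)$, apply (OSC1) to $x,x,y,z,z,\dots$. We call a vertex $z$ *minimal* if $K(z)=\{z\}$. Given $\Phi:V(G)\times V(G)\to\mathbb R$, a solution of $QEP(\Phi,K)$ is a point $z\in K(z)$ with $\Phi(z,y)\ge0$ for all $y\in K(z)$. Our existence results use only (OSC1), while our examples satisfy both conditions.

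In a CAT(0) space, $x\#_ty$ denotes the point of the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $x$. We use the inequality
$$d(x\#_ty,z)^2\le(1-t)d(x,z)^2+t\,d(y,z)^2-t(1-t)d(x,y)^2,\tag{2.1}$$
which is an equality in the Euclidean plane. We also use that, in a complete CAT(0) space, the nearest point projection onto a closed convex set is nonexpansive [3, II.2.4].

For a nonempty subset $A$ of a metric space, let $d_A(a,b)$ be the infimum of the lengths of paths in $A$ from $a$ to $b$. The *distortion* $\operatorname{dis}A$ is the least $L\in[1,\infty]$ such that $d_A(a,b)\le L\,d(a,b)$ for all distinct $a,b\in A$. The set $A$ is *geodesic* if any $a,b\in A$ are joined in $A$ by a path of length $d(a,b)$. In that case $\operatorname{dis}A=1$.

**Lemma 2.1.** *Let $B$ be dense in $A$ and let $1\le L<\infty$. If $d_A(a,b)\le L\,d(a,b)$ for all $a,b\in B$, then $\operatorname{dis}A\le L$.*

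*Proof.* Given $a\in A$ and $\varepsilon>0$, choose $b_n\in B$ with $d(a,b_n)\le2^{-n}\varepsilon$ for $n\ge1$. Join $b_n$ to $b_{n+1}$ in $A$ by a path of length at most $2^{1-n}L\varepsilon$. These paths, followed by the point $a$, form a path in $A$ of length at most $2L\varepsilon$. Thus $B$ is dense in $A$ for $d_A$. Since $d\le d_A$, the inequality extends to $A$. □

The next fact is classical in the geometry of normed planes [18]. We write $\operatorname{per}_NQ$ for the length of $\partial Q$ in the norm $N$.

**Lemma 2.2.** *Let $N$ be a norm on $\mathbb R^2$ and $Q$ a compact convex set with nonempty interior. Every closed curve whose convex hull contains $Q$ has $N$-length at least $\operatorname{per}_NQ$.*

*Proof.* Every norm on the plane has the form $N(v)=\int|\langle\xi,v\rangle|\,d\mu(\xi)$ for a finite positive measure $\mu$ on the unit circle. So the length of a curve $\gamma$ is the $\mu$-integral of the total variation of $\langle\xi,\gamma\rangle$. For the given curve this variation is at least twice the width of $Q$ in the direction $\xi$. For $\partial Q$ it is exactly twice that width. □

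Finally, $\lambda_p$ is the ratio of the length $\pi_p/2$ of a quarter of the $\ell_p$ circle to the length $2^{1/p}$ of its chord. Hence $\lambda_1=1$, and $\lambda_p>1$ for $p>1$. The length of the quarter circle lies between $2^{1-1/p}$ and $2$, so $\lambda_p\to2$ as $p\to\infty$.

## 3. MINIMAL VERTICES AND NESTED SETS

### 3.1. An ordering principle

The following result needs neither completeness nor separability. Its proof meets countably many requirements along one sequence, as in the Rasiowa–Sikorski lemma [14], and combines this with a separable reduction.

**Theorem 3.1.** *Let $G$ be a reflexive acyclic graph on a metric space satisfying (OSC1). Let $u\in V(G)$ and $1\le L<\infty$, and assume that $\operatorname{dis}K(x)\le L$ for all $x\in K(u)$. If $K(u)$ contains no minimal vertex, then there are nonempty closed sets*
$$\overline{K(u)}\supseteq A_0\supseteq A_1\supseteq\cdots$$
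*with $\operatorname{dis}A_m\le L$ for all $m$ and $\bigcap_mA_m=\emptyset$. If $V(G)$ is a Banach space and $K(x)$ is convex for all $x\in K(u)$, then the sets $A_m$ can be chosen convex.*

*Proof.* We construct a descending sequence $(x_n)$ and increasing countable sets $D_n\ni x_n$, starting from $x_0=u$ and $D_0=\{u\}$. Once $D_i$ is defined, list the open balls with centre in $D_i$ and positive rational radius as $U_{i,0},U_{i,1},\dots$. Fix a map $n\mapsto(i(n),j(n))$, with $i(n)\le n$, that takes every pair of nonnegative integers infinitely often.

Suppose that $x_n$ and $D_n$ are defined, and put $U_n:=U_{i(n),j(n)}$. There are two cases.

(A) Some $y\in K(x_n)$ satisfies $K(y)\cap U_n=\emptyset$. Let $x_{n+1}$ be such a point.

(B) Every $y\in K(x_n)$ satisfies $K(y)\cap U_n\ne\emptyset$. Choose $x_{n+1}\in K(x_n)\cap U_n$.

For each $m\le n$, each $a,b\in D_n\cap K(x_m)$ and each integer $k\ge1$, choose a path in $K(x_m)$ from $a$ to $b$ of length at most $L\,d(a,b)+1/k$. In the convex case choose the segment. Let $D_{n+1}$ consist of $D_n$, the point $x_{n+1}$, and a countable dense subset of each chosen path.

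Put $D:=\bigcup_nD_n$ and
$$A_m:=\overline{D\cap K(x_m)}.$$
These sets are closed, contain $x_m$, and decrease by transitivity. Each path chosen in $K(x_m)$ lies in $A_m$, so $\operatorname{dis}A_m\le L$ by Lemma 2.1. In the convex case $A_m$ is the closure of a set whose segments lie in $A_m$, so it is convex.

Suppose that $z\in\bigcap_mA_m$. We show that $z$ is a minimal vertex in $K(u)$. Let $\mathcal U$ be the family of listed balls that contain $z$. As $z\in\overline D$, this family is a neighbourhood base at $z$. If $U_n\in\mathcal U$, then case (A) cannot occur at step $n$, because $z\in\overline{K(x_{n+1})}$. Hence each member of $\mathcal U$ contains $x_{n+1}$ for infinitely many $n$, and a subsequence of $(x_n)$ converges to $z$. This subsequence is descending. By (OSC1) and transitivity, $z\in K(x_n)$ for all $n$.

Every $w\in K(z)$ therefore belongs to all the sets $K(x_n)$. By (B), $K(w)$ meets every member of $\mathcal U$, that is,
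$$z\in\overline{K(w)}\qquad\text{for all }w\in K(z).$$
Now let $y\in K(z)$. Starting from $w_0=y$, we can choose $w_{k+1}\in K(w_k)$ with $d(w_{k+1},z)<2^{-k}$. Then (OSC1) gives $z\in K(y)$, and acyclicity gives $y=z$. So $z$ is minimal, contrary to the assumption. □

### 3.2. Intersection theorems

We first use Ekeland's principle to find a point from which a nested sequence with empty intersection can be studied.

**Lemma 3.2.** *Let $(A_n)$ be a decreasing sequence of nonempty bounded closed subsets of a complete metric space $M$, with empty intersection, and let $0<\delta<1$. There are $q\in M$ and $a_n\in A_n$ such that $s_n:=\operatorname{dist}(q,A_n)$ and $\rho_n:=d(q,a_n)$ have a common limit $r>0$, and*
$$\liminf_m d(x,a_m)\ge r-\delta\,d(x,q)\qquad(x\in M).\tag{3.1}$$

*Proof.* The function $R(x):=\sup_n\operatorname{dist}(x,A_n)$ is finite and $1$-Lipschitz. It is positive everywhere because the sets are closed and have empty intersection. By [8], there is $q$ with $R(x)\ge R(q)-\delta\,d(x,q)$ for all $x$. Put $r=R(q)$ and choose $a_n\in A_n$ with $d(q,a_n)\le s_n+2^{-n}$. Then (3.1) follows from $\liminf_md(x,a_m)\ge R(x)$. □

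**Lemma 3.3.** *In a complete CAT(0) space, let a path of length $\ell$ from $a$ to $b$ avoid the open ball with centre $q$ and radius $s>0$. Let $a'\in[q,a]$ and $b'\in[q,b]$ be at distance $s$ from $q$. Then*
$$\ell\ge2s\arcsin\frac{d(a',b')}{2s}.$$

*Proof.* For points on the sphere of radius $s$ about $q$, put $\theta(x,y):=2\arcsin(d(x,y)/2s)\in[0,\pi]$. We check the triangle inequality for $\theta$. Let $\theta_1=\theta(x,y)$ and $\theta_2=\theta(y,z)$; we may assume that $\theta_1+\theta_2<\pi$. Take planar points $\bar x,\bar y,\bar z$ of modulus $s$ and arguments $-\theta_1,0,\theta_2$. The chord $[\bar x,\bar z]$ contains $t\bar y$ for some $t\in[0,1]$. By (2.1), the point $w=q\#_ty$ satisfies $d(x,w)\le|\bar x-t\bar y|$ and $d(w,z)\le|t\bar y-\bar z|$. Hence $d(x,z)\le|\bar x-\bar z|$, which means that $\theta(x,z)\le\theta_1+\theta_2$.

Project the path onto the closed ball. We obtain a path on the sphere from $a'$ to $b'$ of length at most $\ell$. Since $\theta(x,y)=(1+o(1))\,d(x,y)/s$ as $d(x,y)\to0$, summing over finer and finer partitions gives $\theta(a',b')\le\ell/s$. □

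**Theorem 3.4.** *Let $M$ be a complete CAT(0) space and $L<\pi/(2\sqrt2)$. Every decreasing sequence of nonempty bounded closed subsets of $M$ with distortion at most $L$ has nonempty intersection.*

*Proof.* Suppose that the intersection of such a sequence $(A_n)$ is empty. Apply Lemma 3.2 and rescale the metric so that $r=1$. Put $\Delta_n:=\liminf_md(a_n,a_m)$. For fixed $n$ and small $t>0$, use (3.1) at $x=q\#_ta_n$, and then (2.1). This gives
$$(1-\delta t\rho_n)^2\le(1-t)+t\Delta_n^2-t(1-t)\rho_n^2.$$
Subtracting $1$, dividing by $t$ and letting $t\to0$, we get
$$\Delta_n^2\ge1+\rho_n^2-2\delta\rho_n.$$

Choose $m(n)>n$ such that $b_n:=a_{m(n)}$ satisfies $d(a_n,b_n)\ge\Delta_n-2^{-n}$. Along a subsequence, $d(a_n,b_n)\to2\tau$, where
$$\tau_\delta:=\sqrt{(1-\delta)/2}\le\tau\le1.$$
Both $a_n$ and $b_n$ lie in $A_n$, and paths in $A_n$ avoid the open ball of radius $s_n$ about $q$. For large $n$, Lemma 3.3 yields
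$$L\,d(a_n,b_n)\ge2s_n\arcsin\frac{d(a_n',b_n')}{2s_n},$$
where $d(a_n,a_n')\to0$ and $d(b_n,b_n')\to0$. In the limit,
$$L\ge\frac{\arcsin\tau}{\tau}\ge\frac{\arcsin\tau_\delta}{\tau_\delta}.$$
Letting $\delta\to0$ gives $L\ge\pi/(2\sqrt2)$, a contradiction. □

**Theorem 3.5.** *Let $1<p<\infty$ and $L<\lambda_p$. Every decreasing sequence of nonempty bounded closed subsets of $\ell_p$ with distortion at most $L$ has nonempty intersection.*

*Proof.* Suppose again that the intersection is empty, and apply Lemma 3.2. After a translation and a dilation, $q=0$ and $r=1$. Passing to a subsequence, we may assume that $a_m$ converges weakly to some $w$. Put $\eta:=\|w\|\le1$. Weak convergence in $\ell_p$ implies $\|a_m\|^p-\|a_m-w\|^p\to\|w\|^p$. So (3.1) at $x=w$ gives
$$1-\eta^p\ge(1-\delta\eta)^p\ge1-p\delta\eta,$$
and therefore
$$\eta\le(p\delta)^{1/(p-1)}.\tag{3.2}$$

Fix $n$ with $s_n>0$, and fix $\varepsilon>0$. Choose a projection $P$ onto finitely many coordinates such that $\|(I-P)a_n\|<\varepsilon$. For all large $m>n$ we have $\|Pa_m\|<\eta+\varepsilon$, and hence
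$$\|a_n-a_m\|^p\le(\rho_n+\eta+\varepsilon)^p+(\rho_m+\varepsilon)^p.\tag{3.3}$$
The map $T(x):=(\|Px\|,\|(I-P)x\|)$ from $\ell_p$ to $\ell_p^2$ is nonexpansive and preserves norms. It sends a path of length $\ell$ in $A_n$ from $a_n$ to $a_m$ to a path in the closed first quadrant that avoids the open $\ell_p$ disc of radius $s_n$.

Connect $T(a_n)=(\alpha,\beta)$ to the first axis by going through $(\alpha+\beta,\beta)$ to $(\alpha+\beta,0)$. This avoids the disc and has length $2\beta<2\varepsilon$. In the same way, connect $T(a_m)$ to the second axis with length less than $2(\eta+\varepsilon)$. Reflection in the two axes now produces a closed curve of length at most $4(\ell+2\eta+4\varepsilon)$. This curve is centrally symmetric and meets every ray from the origin outside the open disc, so its convex hull contains the closed disc. By Lemma 2.2,
$$2\pi_ps_n\le4(\ell+2\eta+4\varepsilon).$$

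Take the infimum over paths, which bounds $\ell$ by $L\|a_n-a_m\|$, and use (3.3). Letting $m\to\infty$, then $\varepsilon\to0$, and then $n\to\infty$, we obtain
$$\frac{\pi_p}{2}\le L\big((1+\eta)^p+1\big)^{1/p}+2\eta.$$
By (3.2), letting $\delta\to0$ gives $L\ge\lambda_p$, a contradiction. □

## 4. QUASI-EQUILIBRIUM PROBLEMS

### 4.1. Existence below the threshold

We can now state the existence theorem. The constraint sets are not assumed to be closed.

**Theorem 4.1.** *Let $G$ be a reflexive acyclic graph satisfying (OSC1), and let $K(u)$ be bounded for some $u\in V(G)$. Assume one of the following:*

(a) *$V(G)$ is a complete CAT(0) space and $\sup_{x\in K(u)}\operatorname{dis}K(x)<\pi/(2\sqrt2)$;*

(b) *$V(G)=\ell_p$ with $1<p<\infty$, and $\sup_{x\in K(u)}\operatorname{dis}K(x)<\lambda_p$;*

(c) *$V(G)$ is a reflexive Banach space and $K(x)$ is convex for all $x\in K(u)$.*

*Then $K(u)$ contains a minimal vertex. This vertex solves $QEP(\Phi,K)$ for every $\Phi$ such that $\Phi(x,x)\ge0$ on $K(u)$.*

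*Proof.* If there were no minimal vertex, Theorem 3.1 would give a decreasing sequence of nonempty bounded closed sets with empty intersection. In case (a) this contradicts Theorem 3.4, and in case (b) it contradicts Theorem 3.5. In case (c) the sets can be taken convex, hence weakly compact, which is again a contradiction. The last assertion follows from $K(z)=\{z\}$. □

The triangle inequality for $\Phi$ assumed in [5] implies $\Phi(x,x)\ge0$. Thus Theorem 4.1 contains [5, Corollary 4.4], and shows that the semicontinuity, convexity and lower boundedness imposed there on $\Phi$ can be omitted.

The proof in [5] uses the assertion, in Proposition 4.3 of that paper, that convexity extends (OSC1) to weakly convergent sequences. The next example shows that this assertion fails, so Theorem 3.1 also fills a gap in that proof.

**Example 4.2.** Let $V(G)=\ell_2$, with unit vectors $e_n$. Let $K(-e_1)$ be the closed unit ball, let $K(e_n)=\operatorname{conv}\{e_m\mid m\ge n\}$, and let $K(x)=\{x\}$ for all other $x$. This graph is reflexive, transitive and acyclic, and has convex values. Every convergent descending sequence is eventually constant, so (OSC) holds. However, $(e_n)$ is descending and converges weakly to $0\notin K(e_1)$. In fact $\bigcap_nK(e_n)=\emptyset$, so this sequence has no lower bound.

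### 4.2. Failure at the threshold

Fix $1\le p<\infty$, and let
$$S:=\{x\in\ell_p\mid x\ge0,\ \|x\|=1\}.$$
We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. The following estimate provides the paths needed for the examples.

**Proposition 4.3.** *Let $C\subseteq\ell_p$ be convex and closed under $\vee$. Any $y,y'\in C\cap S$ are joined in $C\cap S$ by a path of length at most $\lambda_p\|y-y'\|$.*

*Proof.* Assume that $y\ne y'$. Put $h:=y\wedge y'$, $v:=y-h$ and $v':=y'-h$. The vectors $v,v'$ are nonnegative and have disjoint supports. Both are nonzero, since $\|y\|=\|y'\|$. For $a,b\ge0$, define
$$F_1(a):=\|h+av\|^p-\|h\|^p,\qquad F_2(b):=\|h+bv'\|^p-\|h\|^p.$$
Then $\|h+av+bv'\|^p=\|h\|^p+F_1(a)+F_2(b)$. Each $F_i$ is continuous, convex and strictly increasing, with $F_i(0)=0$ and $F_i(1)=\kappa:=1-\|h\|^p>0$. We claim that
$$\kappa a^p\le F_i(a)\le\kappa a\qquad(0\le a\le1).\tag{4.1}$$
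The upper bound is convexity. For the lower bound, $t\mapsto(t+av_j)^p-t^p$ is nondecreasing on $[0,\infty)$. Comparing $t=h_j$ with $t=ah_j$ and summing over $j$ gives $F_1(a)\ge a^pF_1(1)$. The same argument applies to $F_2$.

Consider the convex body
$$Q:=\{(a,b)\mid F_1(|a|)+F_2(|b|)\le\kappa\}\subseteq[-1,1]^2.$$
By (4.1), $Q$ is contained in the unit disc $B$ of $\ell_p^2$. The part $\Gamma$ of $\partial Q$ in the first quadrant is an arc from $(1,0)$ to $(0,1)$, and (4.1) shows that $a+b\ge1$ on $\Gamma$. For $(a,b)\in\Gamma$, the point
$$h+av+bv'=(1-b)y+(1-a)y'+(a+b-1)(y\vee y')$$
has norm $1$ and is a convex combination of points of $C$. We thus have a path in $C\cap S$ from $y$ to $y'$.

Its length is $\frac14\operatorname{per}_NQ$, where
$$N(a,b):=\|av+bv'\|=\big(|a|^p\|v\|^p+|b|^p\|v'\|^p\big)^{1/p}.$$
Put $N'(a,b):=N(b,a)$. Since $\|v\|^p+\|v'\|^p=\|y-y'\|^p$, we have
$$\frac{N+N'}2\le\Big(\frac{N^p+N'^p}{2}\Big)^{1/p}=2^{-1/p}\|y-y'\|\,\|\cdot\|_p.$$
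By symmetry, $\operatorname{per}_NB=\operatorname{per}_{N'}B$. Together with Lemma 2.2, this gives
$$\tfrac14\operatorname{per}_NQ\le\tfrac14\operatorname{per}_NB\le\tfrac14\,2^{-1/p}\|y-y'\|\cdot2\pi_p=\lambda_p\|y-y'\|.\qquad\square$$

We order $S$ by the likelihood ratio order of probability theory [16, Section 1.C], whose lower sets have the form required by Proposition 4.3.

**Theorem 4.4.** *Let $1\le p<\infty$. There are a reflexive acyclic graph $G$ on $V(G)=\ell_p$ with the (OSC) property, a vertex $u$, and a continuous linear functional $\varphi$ such that:*

(i) *$K(u)$ is bounded, and for every $x\in K(u)$ the set $K(x)$ is closed and $\operatorname{dis}K(x)\le\lambda_p$;*

(ii) *for $\Phi(x,y):=\varphi(y)-\varphi(x)$, the problem $QEP(\Phi,K)$ has no solution in $\ell_p$.*

*Proof.* For $x\in S$, let
$$C(x):=\{y\in\ell_p\mid y\ge0,\ \ y_jx_i\le y_ix_j\ \text{ whenever }j<i\}.$$
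This is a closed convex cone, and it is closed under $\vee$. For $x,y\in S$, write $y\preceq x$ if $y\in C(x)$. The relation $\preceq$ is reflexive and closed in $S\times S$. It is antisymmetric, because $y\preceq x\preceq y$ makes $x$ and $y$ proportional.

To prove transitivity, let $w\preceq y\preceq x$ and $j<i$. We must show that $w_jx_i\le w_ix_j$, and we may assume that $w_jx_i>0$. For every index $k$, the defining inequalities give
$$k<i,\ y_k>0\ \Longrightarrow\ y_i>0,\qquad\qquad k>j,\ y_k>0\ \Longrightarrow\ y_j>0.$$
Some $y_k$ is positive, so one of $y_i,y_j$ is positive, and then both are. Multiplying $w_jy_i\le w_iy_j$ by $y_jx_i\le y_ix_j$ and cancelling $y_iy_j$ gives the required inequality.

Put $\varphi(x):=\sum_{i\ge1}2^{-i}x_i$, which is positive on $S$. For every $x\in S$ and all large $m$, there is $y\preceq x$ supported in $[m,\infty)$. Indeed, take $y=e_m$ if $x$ has finite support, and otherwise take the normalized restriction of $x$ to $[m,\infty)$. Such a point satisfies $\varphi(y)\le2^{1-m}$. Thus
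$$\text{for every }x\in S\text{ there is }y\preceq x\text{ with }\varphi(y)<\varphi(x).\tag{4.2}$$

It remains to extend the order to the whole space. Choose a vector $e$ with $\varphi(e)>0$, and define
$$K(x):=\begin{cases}\{y\in S\mid y\preceq x\},&x\in S,\\ S\cup\{x-ke\mid k=0,1,2,\dots\},&x\notin S.\end{cases}\tag{4.3}$$
The resulting relation is reflexive, transitive and antisymmetric, so the graph is acyclic. A convergent descending sequence that never enters $S$ has increments in $\mathbb Ze$, so it is eventually constant. One that enters $S$ stays there, and then (OSC1) and (OSC2) follow from transitivity and the closedness of $S$ and of $\preceq$. So (OSC) holds.

Take $u=e_1$, so that $K(u)=S$. Proposition 4.3, applied to $C(x)$, gives (i). No $x\in S$ solves the QEP, by (4.2). No $x\notin S$ solves it, because $x-e\in K(x)$. This proves (ii). □

The bifunction in Theorem 4.4 satisfies the triangle inequality with equality. It is continuous and affine in its second variable, and bounded on $K(u)\times K(u)$. So it meets every assumption on $\Phi$ in [5, Corollary 4.4].

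The sets $K(e_n)=\{y\in S\mid y_j=0\text{ for }j<n\}$ decrease and have empty intersection. Hence Theorems 3.4 and 3.5 are also sharp. Since (4.3) can be used in any Banach space that contains $\ell_p$ isometrically, the threshold is exactly $\pi/(2\sqrt2)$ in every infinite-dimensional Hilbert space.

### 4.3. Geodesic constraints under an equivalent norm

One might hope that convexity in Theorem 4.1(c) can at least be replaced by its metric counterpart. This fails even in a space isomorphic to $\ell_2$. The proof embeds $S$, with its angular metric, isometrically up to scale. It uses tensor powers in the manner of Schoenberg [15] and Krivine [11]. The additional step is an average of distance functions, which makes the relevant series converge.

**Theorem 4.5.** *There are a norm $\|\cdot\|_*$ on $\ell_2$ with $\|\cdot\|\le\|\cdot\|_*\le4\|\cdot\|$, a reflexive acyclic graph $G$ on $(\ell_2,\|\cdot\|_*)$ with the (OSC) property, a vertex $u$, and a continuous linear functional $\psi$ such that:*

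(i) *$K(u)$ is bounded, and for every $x\in K(u)$ the set $K(x)$ is closed and geodesic for $\|\cdot\|_*$;*

(ii) *for $\Phi(x,y):=\psi(y)-\psi(x)$, the problem $QEP(\Phi,K)$ has no solution.*

*Proof.* Take $S$, $\preceq$ and $\varphi$ as above, with $p=2$. Let $\theta(x,y):=\arccos\langle x,y\rangle$ be the angular metric on the unit sphere. It is at most $\pi/2$ on $S$.

Throughout the proof, $k$ ranges over the odd positive integers. Let $H$ be the Hilbert direct sum of the Hilbert tensor powers $\ell_2^{\otimes k}$. This space is isometric to $\ell_2$. Define
$$f:S\to H,\qquad f(x):=\big(k^{-9/8}x^{\otimes k}\big)_k,$$
and put
$$\sigma:=\sum_kk^{-5/4}\le1+\tfrac12\int_1^\infty t^{-5/4}\,dt=3.$$
For $x,y\in S$ and $\theta=\theta(x,y)$, the inequality $1-\cos^k\theta\le k\theta^2/2$ gives
$$\|f(x)-f(y)\|^2=2\sum_kk^{-9/4}(1-\cos^k\theta)\le\sigma\theta^2.\tag{4.4}$$

Next we construct norming functionals. For an orthonormal pair $a,b\in\ell_2$, put $z_t:=-(\sin t)a+(\cos t)b$ and
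$$g_{a,b}(x):=\frac2\pi\int_{-\pi/4}^{\pi/4}\arcsin\langle z_t,x\rangle\,dt.$$
Since $\arcsin\langle z_t,x\rangle=\pi/2-\theta(z_t,x)$, the function $g_{a,b}$ is $1$-Lipschitz for $\theta$. If $x=(\cos s)a+(\sin s)b$ with $|s|\le\pi/4$, then $\arcsin\langle z_t,x\rangle=s-t$ on the interval of integration, so $g_{a,b}(x)=s$. Any two distinct points $x,y\in S$ have this form with $s=\pm\theta(x,y)/2$, where $a$ and $b$ are the normalizations of $x+y$ and $x-y$. Therefore
$$\sup_{a,b}|g_{a,b}(x)-g_{a,b}(y)|=\theta(x,y)\qquad(x,y\in S).\tag{4.5}$$

We have $\arcsin t=\sum_k\alpha_kt^k$ uniformly on $[-1,1]$, where
$$\alpha_{2j+1}=\frac{1}{4^j(2j+1)}\binom{2j}{j}\le(2j+1)^{-3/2}.$$
Put $m_k:=\frac2\pi\int_{-\pi/4}^{\pi/4}z_t^{\otimes k}\,dt$. Using $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$, we find
$$\|m_k\|^2=\frac4{\pi^2}\int_{-\pi/4}^{\pi/4}\int_{-\pi/4}^{\pi/4}\cos^k(s-t)\,ds\,dt\le\frac2\pi\int_{-\pi/2}^{\pi/2}\cos^kt\,dt\le\sqrt{\frac8{\pi k}}.$$
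Consequently $w_{a,b}:=(k^{9/8}\alpha_km_k)_k$ belongs to $H$, with
$$\|w_{a,b}\|^2\le\sqrt{8/\pi}\sum_kk^{9/4-3-1/2}=\sqrt{8/\pi}\;\sigma.$$
Termwise integration gives $\langle w_{a,b},f(x)\rangle=g_{a,b}(x)$.

Define a norm on $H$ by
$$\|h\|_*:=\max\Big\{\|h\|,\ \sqrt\sigma\,\sup_{a,b}|\langle w_{a,b},h\rangle|\Big\}.$$
Then $\|h\|\le\|h\|_*\le(8/\pi)^{1/4}\sigma\|h\|\le4\|h\|$. By (4.4) and (4.5),
$$\|f(x)-f(y)\|_*=\sqrt\sigma\,\theta(x,y)\qquad(x,y\in S).\tag{4.6}$$

In particular, $f(S)$ is bounded and complete, hence closed. The order $\preceq$ transfers to a closed order on $f(S)$. Each $C(x)$ is a convex cone, so $C(x)\cap S$ contains the shorter great circle arc between any two of its points. By (4.6), the lower sets $f(C(x)\cap S)$ are geodesic.

Let $\psi(h)$ be the value of $\varphi$ at the component of $h$ with $k=1$. Then $\psi\circ f=\varphi$, so (4.2) holds for $f(S)$ and $\psi$. Extend the order from $f(S)$ to $H$ as in (4.3), and take $u=f(e_1)$. The last part of the proof of Theorem 4.4 now applies unchanged. □

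The factor $4$ cannot be replaced by any $c<\pi/(2\sqrt2)$. A geodesic set for such a norm would have Hilbert distortion at most $c$, and Theorem 4.1(a) would apply.

## 5. GENERALIZED NASH EQUILIBRIUM PROBLEMS

The same thresholds govern the dictated games of [5, Section 5]. Such a game has decision spaces $X^1,\dots,X^k$, costs $c^i$ on $\mathbf X=\prod_iX^i$, and a global feasibility map $\mathbf K$ on $\mathbf X$. Write $(y^i|\mathbf x^{-i})$ for the vector obtained from $\mathbf x$ by replacing $x^i$ with $y^i$. An equilibrium is a point $\mathbf x\in\mathbf K(\mathbf x)$ such that, for every $i$,
$$c^i(\mathbf x)\le c^i(y^i|\mathbf x^{-i})\qquad\text{whenever }(y^i|\mathbf x^{-i})\in\mathbf K(\mathbf x).$$

**Corollary 5.1.** *If the graph on $\mathbf X$ defined by $\mathbf K$ satisfies the hypotheses of Theorem 4.1, then the game has an equilibrium for arbitrary real-valued costs.*

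*Proof.* At a minimal vertex no player has a feasible deviation. □

**Example 5.2.** Let $k\ge1$ and $1<p<\infty$. Take $X^i=\ell_p$ and give $\mathbf X$ the $\ell_p$ product norm, so that $\mathbf X$ is isometric to $\ell_p$. With $K$, $u$ and $\varphi$ from Theorem 4.4, put
$$\mathbf K(\mathbf x):=\prod_iK(x^i),\qquad c^i(\mathbf x):=\varphi(x^i).$$
Reflexivity, acyclicity and (OSC) hold coordinatewise, and $\mathbf K(u,\dots,u)=S^k$ is bounded. Running paths at constant speed in each factor shows that $\operatorname{dis}\mathbf K(\mathbf x)\le\lambda_p$ for $\mathbf x\in S^k$. By Theorem 4.4(ii), every player has a profitable feasible deviation at every point. Thus the thresholds in Corollary 5.1 are sharp for any number of players, even with linear costs.

## CONCLUDING REMARKS

For reflexive acyclic graphs with (OSC) and a bounded constraint set, we have found the exact uniform bound on distortion that guarantees solvability in $\ell_p$ for $1<p<\infty$, in infinite-dimensional Hilbert spaces, and in the class of complete CAT(0) spaces. Below this bound, the objective only has to be nonnegative on the diagonal. At the bound, a linear objective can fail. Theorem 4.5 shows that reflexivity of the space alone does not allow convex sets to be replaced by geodesic ones. We have not determined the threshold for $L_p[0,1]$ with $1<p<\infty$ and $p\ne2$, or the best factor in Theorem 4.5, which lies between $\pi/(2\sqrt2)$ and $4$.
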